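# On the stationary points of inversion-free and likelihood estimation for Matérn random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance parameters of Gaussian random fields are usually computed by local search on a non-concave objective. We study when this can be trusted. For the isotropic Matérn model with unknown variance, range, smoothness and nugget, the inversion-free objective of Anitescu, Chen and Stein is shown to have exactly one stationary point, with exponentially high probability, on every identifying design of bounded density. Gradient ascent finds this point from any start. The likelihood does not share the property: for every true Matérn covariance and in every dimension, we construct a periodic design on which it has an inconsistent local maximum with probability tending to one. We also show that geometric anisotropy can create inconsistent local maxima of the inversion-free objective, which disproves a published theorem, and we give two ways of removing them.

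## 1. Introduction

The Matérn family is the standard covariance model of spatial statistics [17]. Under increasing domain asymptotics, its maximum likelihood estimator (MLE) is consistent and asymptotically normal, subject to regularity conditions [2, 11]. These results concern the global maximizer or a suitable root of the score. They do not say that an optimizer will find it.

The difficulty has been debated since Warnes and Ripley [18] reported multimodal likelihoods. Mardia and Watkins [12] linked multimodality to the limited smoothness of the spherical model, and Stein [17, Ch. 6] doubted the examples reported for the exponential model. Dietrich [4] gave conditions for asymptotic unimodality of the restricted likelihood when the range is known, and studied an unknown range by simulation. To our knowledge, it has not been settled whether a correctly specified Matérn likelihood can remain multimodal as the sample grows.

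Anitescu, Chen and Stein (ACS) [1] introduced an objective that requires no linear solves. Keshavarz, Scott and Nguyen [8] analyzed it on perturbed lattices and made a strong claim: every stationary point is consistent [8, Theorem 3.2]. This would justify local search. Their proof, however, asserts without argument that an inner product, $\langle u_1,u_2\rangle$ in its Claim 2, stays away from zero, and we show that the theorem is false. The fixed domain sequel [7] treats the microergodic parameter with known smoothness. Its estimate is consistent at every value of the range, so the question does not arise there.

**Outline of main results.**

(a) For the isotropic Matérn model with all four parameters unknown, ACS's objective has a unique stationary point, boundary points included. No lattice structure or minimum spacing is needed. An interior version holds for sums of any number of Matérn components.

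(b) For every true Matérn covariance, there are designs covered by (a) on which the likelihood has an inconsistent local maximum. Starting the likelihood search from ACS's estimate yields the global MLE.

(c) For the geometrically anisotropic exponential model on a planar perturbed lattice, ACS's objective can have an inconsistent local maximum. Uniqueness is restored by plugging in the sample variance when the smoothness is known, or by sampling the sites uniformly at random.

The proof of (a) rests on a property of the Matérn family that does not involve the design. From any wrong parameter there is a direction that reduces the covariance error at all distances simultaneously.

Our tools are classical. Zero counting comes from total positivity [6], and matching a residual by a tangent function is a standard device in nonlinear approximation [3]. Total positivity was applied to mixture estimation in [10], and its use for nonparametric scale mixtures of covariances is discussed in [16]. We pass from the expected to the observed objective in the manner of Mei, Bai and Montanari [13].

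**Plan of the paper.** Section 2 describes the model and the designs. Section 3 states the results, Section 4 discusses their limits, and Section 5 proves them. Technical lemmas are collected in the Appendix.

**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{\ell_2}$ and $\|\cdot\|_{2\to2}$ for the Frobenius and operator norms. The derivative in the parameter direction $v$ is $\partial_v$. The norm $\|f\|_{C^k}$ is the supremum, over the parameter space, of the norms of the derivatives of $f$ of order at most $k$. Positive constants $c,C$ may change between occurrences and never depend on $n$.

## 2. Problem set up and the two estimation algorithms

Let $M_\nu(x)=2^{1-\nu}\Gamma(\nu)^{-1}x^\nu\mathfrak K_\nu(x)$, where $\mathfrak K_\nu$ is the modified Bessel function of the second kind. For $\eta=(\phi,\alpha,\nu,\tau)\in(0,\infty)^3\times[0,\infty)$, put $R(r,\eta)=\phi M_\nu(\alpha r)$. The standard integral formula for $\mathfrak K_\nu$ gives
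$$R(r,\eta)=\mathcal Tg_\eta(r),\qquad \mathcal Tw(r):=\int_0^\infty e^{-r^2/(4t)}w(t)\,dt,\qquad g_\eta(t):=\frac{\phi\alpha^{2\nu}}{\Gamma(\nu)}t^{\nu-1}e^{-\alpha^2t}.\tag{2.1}$$

At distinct sites $\mathcal D_n=\{s_1,\dots,s_n\}\subset\mathbb R^d$ we observe
$$Y\sim\mathcal N(0,R_n(\eta_0)),\qquad R_n(\eta)=[R(|s_i-s_j|,\eta)]_{i,j}+\tau I_n.$$
ACS's objective and the normalized log-likelihood are
$$F_n(\eta)=\frac1n\Big\{Y^\top R_n(\eta)Y-\frac12\|R_n(\eta)\|_{\ell_2}^2\Big\},\qquad \ell_n(\eta)=-\frac1{2n}\Big\{\ln\det R_n(\eta)+Y^\top R_n(\eta)^{-1}Y\Big\}.$$
Their expectations, given the sites, are denoted by $\bar F_n$ and $\bar\ell_n$.

Unless stated otherwise, the parameter space $\Omega$ is a *box*, that is, a product of compact intervals containing $\eta_0$. A known parameter corresponds to a one-point interval, and we differentiate only in the remaining coordinates.

**Definition 2.1.** A point $\eta\in\Omega$ is *stationary* for $f$ if
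$$\operatorname{gap}(f,\eta):=\max_{\eta'\in\Omega}\langle\nabla f(\eta),\eta'-\eta\rangle=0.$$
It is *critical* if $\nabla f(\eta)=0$.

Every critical point is stationary, and so is every local maximum on $\Omega$. *Gradient ascent* with step $\zeta$ is the iteration $\eta^{(j+1)}=\Pi_\Omega(\eta^{(j)}+\zeta\nabla f(\eta^{(j)}))$, where $\Pi_\Omega$ is the Euclidean projection.

Define the measure of pair distances $\mu_n=n^{-1}\sum_{i\ne j}\delta_{|s_i-s_j|}$.

**Assumption 2.1.** There are $M,\kappa>0$ and disjoint compact intervals $I_1,I_2,I_3\subset(0,\infty)$ such that:

- (D1) every ball of radius one contains at most $M$ sites;
- (D2) $\mu_n(I_j)\ge\kappa$ for each $j$.

Condition (D1) places us in the increasing domain regime. Condition (D2) provides identifiability: four parameters require three distances in addition to the variance.

A perturbed lattice, in the sense of [8], is obtained by moving each coordinate of each point of $\{1,\dots,N\}^d$ by at most $\delta<1/2$. Every such lattice satisfies Assumption 2.1 for large $N$, because sites with lattice offset $je_1$ are at a distance in $[j-1,j+\sqrt d]$.

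## 3. Main results

### 3.1. Unimodality of the inversion-free objective

**Proposition 3.1.** Fix $\eta,\eta_0$ and let $e(r)=R(r,\eta_0)-R(r,\eta)$.

(a) If $(\phi,\alpha,\nu)\ne(\phi_0,\alpha_0,\nu_0)$, then $e$ has at most two zeros in $[0,\infty)$. The same holds for $\partial_vR(\cdot,\eta)$ whenever $(v_\phi,v_\alpha,v_\nu)\ne0$.

(b) There is a direction $v$ such that
$$\operatorname{sgn}\partial_vR(r,\eta)=\operatorname{sgn}e(r)\qquad\text{for all }r\ge0.$$
It can be chosen with $v_\phi=\phi_0-\phi$ and $v_\tau=\tau_0-\tau$, and so that each of $v_\alpha,v_\nu$ either vanishes or has the sign of the corresponding coordinate of $\eta_0-\eta$.

The last property makes $v$ a feasible direction in every box containing $\eta$ and $\eta_0$. This is what excludes spurious solutions on the boundary.

**Theorem 3.1.** Let Assumption 2.1 hold. There are $c,C$, depending only on $\Omega,d,M,\kappa$ and the $I_j$, such that for every $\eta_0\in\Omega$ and $1\le x\le cn$, the following hold with probability at least $1-e^{-x}$.

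(a) $F_n$ has exactly one stationary point $\hat\eta_n$ in $\Omega$.

(b) $|\hat\eta_n-\eta_0|\le C\sqrt{x/n}$.

(c) From every starting point and for every step $0<\zeta\le c$, gradient ascent satisfies $|\eta^{(j)}-\hat\eta_n|\le Ce^{-c\zeta j}$.

The phenomenon is not confined to a small number of parameters. Consider the nested model $R(r,\eta)=\sum_{l=1}^k\phi_lM_\nu(\alpha_lr)$ with a nugget $\tau$, where $\phi_l>0$ and $0<\alpha_1<\dots<\alpha_k$. All $2k+2$ parameters are unknown.

**Theorem 3.2.** Let $\Omega$ be a compact convex set of such parameters, with $\eta_0$ in its interior. Let Assumption 2.1 hold with $2k+1$ intervals in place of three. For large $n$, with probability at least $1-e^{-cn}$, $F_n$ has exactly one critical point in $\Omega$. Its distance from $\eta_0$ is $O_{\mathbb P}(n^{-1/2})$.

### 3.2. Multimodality of the likelihood

**Theorem 3.3.** Fix any $(\phi_0,\alpha_0,\nu_0)$ and let $\tau=0$ be known. Suppose that one of the following holds:

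1. $\phi,\alpha,\nu$ are unknown, and $d\ge1$;
2. $\phi,\alpha$ are unknown, $\nu_0>1$ is known, and $d\ge1$;
3. $\phi,\alpha$ are unknown, $\nu_0\le1$ is known, and $d$ is sufficiently large, depending on $\nu_0$.

Then there are a periodic configuration in $\mathbb R^d$, a compact set $\mathcal B\not\ni\eta_0$ in the space of unknown parameters, and $c>0$ with the following property. If $\mathcal D_n$ consists of whole periods and $n$ is large, then with probability at least $1-e^{-cn}$,
$$\max_{\partial\mathcal B}\ell_n+c\le\max_{\mathcal B}\ell_n\le\ell_n(\eta_0)-c.\tag{3.1}$$
These designs satisfy Assumption 2.1.

Thus the unnormalized log-likelihood has a wrong local maximum surrounded by a barrier of order $n$. On the same data, and on any fixed box containing $\mathcal B$ and $\eta_0$, ACS's objective is unimodal for large $n$.

In case 1 the period has twelve sites. Six form pairs at distances $1/\alpha_0$, $2/\alpha_0$ and $3/\alpha_0$, and six form a widely spaced transect. The false fit is a smooth field with large variance and long range. Its gradient explains the differences within pairs, while its small rough part explains the transect.

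In cases 2 and 3, a regular lattice cannot produce this behavior.

**Proposition 3.2.** Let $\mathcal D_n=\{1,\dots,N\}^d$, and let $\nu_0>0$ and $\tau=0$ be known. For large $n$, with probability at least $1-e^{-cn}$, $\ell_n$ has exactly one stationary point in $\Omega$.

It was suggested in [8] that ACS's estimate could initialize the likelihood search. Theorem 3.3 shows that initialization matters, and the next result shows that this choice works.

**Corollary 3.1.** In the setting of Theorem 3.1, suppose that the distances between sites are bounded below. For large $n$, with probability at least $1-e^{-cn}$, $\ell_n$ has a unique global maximizer on $\Omega$. From any starting point, $\lceil C/\zeta\rceil$ gradient steps on $F_n$, followed by gradient ascent on $\ell_n$, converge to it geometrically for $0<\zeta\le c$.

### 3.3. Geometric anisotropy

Now let $R(h,\eta)=\phi M_\nu(\sqrt{h^\top Ah})$ for $h\in\mathbb R^d$, where $A$ is symmetric positive definite.

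**Theorem 3.4.** Let $d=2$, and let $\nu=1/2$ and $\tau=0$ be known. There are perturbed lattices with a fixed $\delta<1/2$, a parameter space $\Omega$ and a true parameter $(\phi_0,A_0)$ that satisfy all hypotheses of [8, Theorem 3.2] and have the following property. For large $n$, with probability at least $1-e^{-cn}$, $F_n$ has a strict interior local maximum at distance at least $c$ from $(\phi_0,A_0)$.

**Theorem 3.5.**

(a) Let $\nu$ and $\tau=0$ be known, and let $A_0$ lie in a compact convex set $\Theta$ of positive definite matrices. Assume (D1), and assume that for some $r_0,\kappa>0$ and all symmetric $B$,
$$\frac1n\sum_{i,j:\,|s_i-s_j|\le r_0}\{(s_i-s_j)^\top B(s_i-s_j)\}^2\ge\kappa\|B\|_{\ell_2}^2.\tag{3.2}$$
Put $\hat\phi=|Y|^2/n$. Then the conclusions of Theorem 3.1 hold for $A\mapsto F_n(\hat\phi,A)$ on $\Theta$.

(b) Let $\phi,A,\nu,\tau$ all be unknown, and let $\Omega$ be compact and convex with $\eta_0$ in its interior. Draw the sites independently and uniformly from a cube of volume $n/\varrho$, independently of the field, where $\varrho>0$ is fixed. With probability tending to one, $F_n$ has exactly one critical point in $\Omega$, and this point is consistent.

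**Remark 3.1.** Large perturbed lattices satisfy (3.2). Fix a large integer $m$. For suitable signs, each site has neighbors at all the lattice offsets $\pm me_i$ and $m(\pm e_i\pm e_j)$, $i<j$. A quadratic form is determined by its values at these offsets, and the actual lags differ from them by less than one in each coordinate. Hence $\max_h|h^\top Bh|\ge c\|B\|_{\ell_2}$ over these lags, at every site.

## 4. Discussion

ACS's objective was designed to be cheaper than the likelihood. For isotropic Matérn fields it is also safer to optimize. It compares covariances entry by entry, so Proposition 3.1 applies whatever the design. The likelihood couples the entries through an inverse, and that coupling can create false solutions.

The results have the following limits.

(a) The constants in Theorem 3.1 come from compactness and are not explicit. Fixed domain sampling is excluded by (D1).

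(b) The counterexamples use widely separated scales. They rule out general theorems, but do not show that multimodality is common in practice.

(c) We do not know whether case 3 of Theorem 3.3 can occur in the plane, or whether Proposition 3.2 extends to unknown smoothness and nugget.

## 5. Proofs of the main results

Direct calculation gives
$$\bar F_n(\eta)-\bar F_n(\eta_0)=-\frac1{2n}\|R_n(\eta)-R_n(\eta_0)\|_{\ell_2}^2.$$
For the isotropic model this equals $\Phi_{\mu_n}(\eta)$, where
$$\Phi_\mu(\eta):=-\frac12\{e(0)+\tau_0-\tau\}^2-\frac12\int e^2\,d\mu.\tag{5.1}$$
Under (D1), Lemmas A.2 and A.3 show that for $1\le x\le n$,
$$\Pr\big(\|F_n-\bar F_n\|_{C^2}>C\sqrt{x/n}\big)\le e^{-x}.\tag{5.2}$$
The same bound holds for $\ell_n-\bar\ell_n$ when the distances between sites are bounded below.

Zeros of functions $\mathcal Tw$ are counted as in Lemma A.1: with multiplicity on $(0,\infty)$, and once at the origin.

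### Proof of Proposition 3.1

Let $V$ be the space of functions $u(t)=a'+b\ln t-at$. By (2.1), $\partial_vR=\mathcal T(ug_\eta)$ for some $u\in V$ with $b=v_\nu$ and $a=2\alpha v_\alpha$. The map $(v_\phi,v_\alpha,v_\nu)\mapsto u$ is a linear bijection onto $V$. Also,
$$e=\mathcal T\{(\exp(u_0)-1)g_\eta\},\qquad u_0:=\ln(g_{\eta_0}/g_\eta)\in V,$$
and $u_0$ has coefficients $b_0=\nu_0-\nu$ and $a_0=\alpha_0^2-\alpha^2$.

A nonzero $u\in V$ has at most two zeros. If $ab\le0$, it is monotone and has at most one. Since $\exp(u_0)-1$ has the sign of $u_0$, Lemma A.1 proves (a).

For (b), if $e\equiv0$ take $v=(0,0,0,\tau_0-\tau)$. Otherwise let $\sigma$ be the sign of $e$ at infinity. By Lemma A.1, it is also the sign of $u_0$ at infinity. We choose $u$ according to the number of zeros of $e$.

*No zero.* Take $u=\sigma$.

*One zero.* Here $u_0$ is not constant. Put $u_1=-a_0t$ if $a_0\ne0$, and $u_1=b_0\ln t$ otherwise, so that $\sigma u_1(t)\to\infty$ as $t\to\infty$. Take $u=u_1+a'$, with $a'$ chosen so that $\mathcal T(ug_\eta)$ vanishes at the zero of $e$. As $u$ is monotone, $\mathcal T(ug_\eta)$ has no further zero.

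*Two zeros.* Here $u_0$ changes sign twice, so $a_0b_0>0$ and $\sigma=-\operatorname{sgn}a_0$. Requiring $\mathcal T(ug_\eta)$ to have the zeros of $e$ imposes two linear conditions on the three-dimensional space $V$. Take a nonzero solution. By Lemma A.1 it changes sign twice, so $ab>0$, and $\mathcal T(ug_\eta)$ has no further zero. After replacing $u$ by $-u$ if necessary, $a$ and $b$ have the signs of $a_0$ and $b_0$.

In each case, $\mathcal T(ug_\eta)$ and $e$ have the same zeros, the same multiplicities and the same sign at infinity. They therefore have the same sign everywhere. The signs of $v_\alpha$ and $v_\nu$ are as required by construction.

At $r=0$ we obtain $\operatorname{sgn}v_\phi=\operatorname{sgn}(\phi_0-\phi)$. Multiplying $u$ by a positive number gives $v_\phi=\phi_0-\phi$. Finally, set $v_\tau=\tau_0-\tau$. ∎

### Proof of Theorem 3.1

By (D1), $\mu_n([0,r))\le C_0(1+r)^d$ for all $r$. Let $\mathcal M$ be the set of all measures on $[0,\infty)$ that satisfy this bound and (D2). It is compact for vague convergence. By the exponential bounds of Lemma A.2, $\Phi_\mu$ and its $\eta$-derivatives are jointly continuous in $(\mu,\eta,\eta_0)\in\mathcal M\times\Omega^2$.

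**Claim 1.** *We have $\nabla\Phi_\mu(\eta_0)=0$ and $\nabla^2\Phi_\mu(\eta_0)\preceq-\lambda I$, with $\lambda>0$ independent of $\mu$ and $\eta_0$.*

The first assertion is clear from (5.1). For the second,
$$-\partial_v^2\Phi_\mu(\eta_0)=(v_\phi+v_\tau)^2+\int(\partial_vR)^2\,d\mu.$$
Every $\mu\in\mathcal M$ has at least three support points. By Proposition 3.1(a), the integral vanishes only if $v_\phi=v_\alpha=v_\nu=0$. The first term then vanishes only if $v_\tau=0$. Compactness supplies $\lambda$.

**Claim 2.** *For each $\rho>0$, $\operatorname{gap}(\Phi_\mu,\eta)$ is bounded away from zero over $\mu\in\mathcal M$ and $|\eta-\eta_0|\ge\rho$.*

Take $v$ from Proposition 3.1(b). Since $\Omega$ is a box, $\eta+tv\in\Omega$ for small $t>0$. Moreover,
$$\partial_v\Phi_\mu(\eta)=(\phi_0+\tau_0-\phi-\tau)^2+\int e\,\partial_vR\,d\mu.$$
If $e\not\equiv0$, the integrand is nonnegative and has at most two zeros, so the integral is positive. If $e\equiv0$, the first term is positive. Thus the gap is positive, and compactness makes it uniformly so.

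Now apply Lemma A.4 with $\bar f=\Phi_{\mu_n}$, $f=F_n-\bar F_n(\eta_0)$ and $\eta_*=\eta_0$. For $x\le cn$ with $c$ small, (5.2) provides the required closeness. ∎

### Proof of Theorem 3.2

Here $g_\eta(t)=t^{\nu-1}P(t)$, where $P(t)=\sum_lc_le^{-a_lt}$ with $c_l>0$ and $a_l=\alpha_l^2$. We may use $(c_l,a_l,\nu,\tau)$ as local coordinates. The derivatives of $g_\eta$ then span $t^{\nu-1}V_{2k+1}$, where $V_j$ is spanned by the first $j$ functions of the list
$$e^{-a_1t},\ te^{-a_1t},\ \dots,\ e^{-a_kt},\ te^{-a_kt},\ P(t)\ln t.$$

**Claim 1.** *Every nontrivial combination of the first $j$ functions has at most $j-1$ positive zeros.*

By Rolle's theorem, applying $\partial_t+a=e^{-at}\partial_te^{at}$ removes at most one zero. This proves the claim for $j\le2k$ by induction.

The operator $D=\prod_i(\partial_t+a_i)^2$ has order $2k$ and annihilates $V_{2k}$. The identity $\ln t=\int_0^\infty(e^{-x}-e^{-xt})\,dx/x$ gives
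$$D(P\ln t)=-\sum_lc_l\int_0^\infty\prod_i(a_i-a_l-x)^2\,e^{-(a_l+x)t}\,\frac{dx}x<0.$$
Hence a combination that involves the last function has at most $2k$ zeros.

**Claim 2.** *Unless $\eta$ and $\eta_0$ agree apart from $\tau$, the function $g_{\eta_0}-g_\eta$ has at most $2k$ zeros.*

If $\nu=\nu_0$, it is $t^{\nu-1}$ times a nontrivial combination of at most $2k$ exponentials, and Rolle's theorem applies. Otherwise, by symmetry, suppose that $\beta=\nu-\nu_0>0$. Then $t^{1-\nu}(g_{\eta_0}-g_\eta)=t^{-\beta}P_0-P$, where $P_0$ corresponds to $\eta_0$, and
$$D(t^{-\beta}P_0-P)=\sum_l\frac{c_{0l}}{\Gamma(\beta)}\int_0^\infty x^{\beta-1}\prod_i(a_i-a_{0l}-x)^2\,e^{-(a_{0l}+x)t}\,dx>0.$$
This proves the claim.

Suppose that $e\not\equiv0$. By Claim 2 and Lemma A.1, $e$ has $z\le2k$ zeros. Choose a nonzero $u\in V_{z+1}$ for which $\mathcal T(t^{\nu-1}u)$ has these zeros. By Claim 1 it has no others. After a possible change of sign, it is therefore a derivative $\partial_vR$ with the sign of $e$. Choose $v_\tau$ so that the derivative of the total variance vanishes. Then
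$$\partial_v\Phi_\mu(\eta)=\int e\,\partial_vR\,d\mu>0,$$
since $\mu$ has at least $2k+1$ support points. If $e\equiv0$ and $\eta\ne\eta_0$, then $\partial_\tau\Phi_\mu\ne0$.

Claim 1 and Lemma A.1 also show that $\nabla^2\Phi_\mu(\eta_0)$ is negative definite. As in the preceding proof, compactness makes this uniform, and bounds $|\nabla\Phi_\mu|$ below outside each ball about $\eta_0$. By (5.2), $F_n$ has no critical point outside the ball of Lemma A.4(a). Inside it, $F_n$ has exactly one stationary point, at distance at most $C\sqrt{x/n}$ from $\eta_0$. For $x\le cn$ this point is interior to $\Omega$, and hence critical. ∎

### Proof of Theorem 3.3

**Reduction to clusters.** Consider finitely many finite sets $\mathcal C\subset\mathbb R^d$, with $n_0$ points in total and covariance matrices $R_{\mathcal C}(\eta)$. Define
$$Q(\eta)=\sum_{\mathcal C}\Big[\ln\det R_{\mathcal C}(\eta)+\operatorname{tr}\{R_{\mathcal C}(\eta)^{-1}R_{\mathcal C}(\eta_0)\}\Big].$$
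It suffices to find clusters realizing at least three distances, and a compact set $\mathcal B$, such that
$$Q(\eta_0)<\min_{\mathcal B}Q<\min_{\partial\mathcal B}Q.\tag{5.3}$$

To see this, repeat the clusters periodically, keeping different clusters at distance at least $\Lambda$. On $\mathcal B\cup\{\eta_0\}$, the diagonal blocks of $R_n$ have eigenvalues bounded away from zero. By Lemma A.2, the remaining entries form a matrix whose operator norm tends to zero as $\Lambda\to\infty$, uniformly in $n$. Hence $\bar\ell_n\to-Q/(2n_0)$ uniformly. Fix a large $\Lambda$. Then (3.1) follows from the likelihood version of (5.2), applied on a box containing $\mathcal B$ and $\eta_0$. Assumption 2.1 holds by periodicity.

**Cases 1 and 2.** By rescaling, assume that $\phi_0=\alpha_0=1$. Take three pairs, at distances $1,2,3$, and one transect of $k$ collinear points with spacing $1/\epsilon$. Write
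$$S(\nu)=\sum_{j=0}^{k-1}\min(j,\nu).$$
In case 1, let $k=6$ and $\nu\in[3,5]$. In case 2, let $\nu=\nu_0$ and take $k$ large. In both cases we have
$$1<\nu\le k-1,\qquad S(\nu)>k+3.\tag{5.4}$$

Put $L=2\ln(1/\epsilon)$, $\phi=\epsilon^{-2x}$ and $\alpha=\epsilon^y$. Introduce the coordinates
$$p=x-y,\qquad q=x-\nu(y-1).$$
Let $\mathcal B$ be the set where $|p|,|q|\le1/4$ and $\nu$ is in the stated range. On $\mathcal B$, the quantity $y-1=(1+p-q)/(\nu-1)$ is bounded above and away from zero.

The true cluster matrices have eigenvalues in a fixed compact subset of $(0,\infty)$ as $\epsilon\to0$. Each trace in $Q$ is therefore comparable to $\operatorname{tr}R_{\mathcal C}(\eta)^{-1}$. Apply Lemma A.5 with $z\asymp\epsilon^y$ for a pair and $z=\epsilon^{y-1}$ for the transect. Up to errors $O(\ln L)$, uniformly on $\mathcal B$, we obtain:

| Cluster | Log determinant | Logarithm of the trace term |
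|---|---|---|
| Each pair | $L(2x-y)$ | $-Lp$ |
| Transect | $L\{kx-S(\nu)(y-1)\}$ | $-Lq$ |

Summing, and expressing $x,y$ through $p,q$, gives
$$Q=L\{m(\nu)+a(\nu)p+b(\nu)q\}+O(\ln L)+e^{-Lp+O(\ln L)}+e^{-Lq+O(\ln L)},\tag{5.5}$$
where
$$b(\nu)=\frac{S(\nu)-k-3}{\nu-1},\qquad a(\nu)=k+6-b(\nu),\qquad m(\nu)=\frac{(k+3)\nu-S(\nu)}{\nu-1}.$$
By (5.4) and the bound $S(\nu)\le(k-1)\nu$, all three functions are positive. In case 1,
$$m(\nu)=7+\frac1{\nu-1}\ \text{ on }[3,4],\qquad m(\nu)=8-\frac2{\nu-1}\ \text{ on }[4,5].$$
Thus $m$ has its unique minimum at $\nu_*=4$. In case 2, put $\nu_*=\nu_0$.

Fix a small $\iota>0$ and let $\epsilon\to0$ in (5.5). Where $\min(p,q)\le-\iota$, the ratio $Q/L$ tends uniformly to infinity. Everywhere on $\mathcal B$ it is at least $m+ap+bq-o(1)$. At $(p,q,\nu)=(\iota,\iota,\nu_*)$ it tends to $m(\nu_*)+(k+6)\iota$. Letting $\iota\to0$, we conclude that
$$\lim_{\epsilon\to0}\min_{\mathcal B}\frac QL=m(\nu_*),\qquad \liminf_{\epsilon\to0}\min_{\partial\mathcal B}\frac QL\ge\min_{\partial\mathcal B\cap\{p,q\ge0\}}(m+ap+bq)>m(\nu_*).$$
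The last inequality holds because the only minimizer on $\{p,q\ge0\}$ is the interior point $(0,0,\nu_*)$. Since $Q(\eta_0)=O(1)$ and $m(\nu_*)>0$, (5.3) holds for small $\epsilon$.

**Case 3.** Write $\nu=\nu_0$. Let $N$ be a multiple of three. Take a planar $N\times N$ grid of spacing $z$, and a regular simplex with $N^2/3$ vertices and edge $z'$. The simplex contains one quarter of the points. Let $K(\alpha)$ be the block diagonal correlation matrix of the two clusters.

For the moment, replace the true covariance by the identity. Minimizing $Q/n_0$ over $\phi$ then gives $1+W(\alpha)$, where
$$W(\alpha)=\ln\{n_0^{-1}\operatorname{tr}K(\alpha)^{-1}\}+n_0^{-1}\ln\det K(\alpha).$$
This is the logarithm of the ratio between the arithmetic and geometric means of the eigenvalues of $K^{-1}$. It is positive, and it tends to infinity as $\alpha\to0$ because the condition number does.

We arrange that $W'(1)>0$. Put $K=K(1)$ and $H=2\nu K-K'(1)$. By (2.1), the blocks of $H$ are covariance matrices of the function $2\nu M_{\nu+1}$, so $H\succeq0$. Moreover,
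$$W'(1)=\frac{\operatorname{tr}(K^{-2}H)}{\operatorname{tr}K^{-1}}-\frac{\operatorname{tr}(K^{-1}H)}{n_0}.\tag{5.6}$$

On the grid, $K$ and $H$ are Toeplitz matrices. Their symbols on $[-\pi,\pi]^2$ satisfy, for $z\le1/2$,
$$f_K(\omega)=4\pi\nu z^{2\nu}\sum_{j\in\mathbb Z^2}(z^2+|\omega+2\pi j|^2)^{-\nu-1}\ge cz^{2\nu},\qquad \frac{f_H(\omega)}{f_K(\omega)}\le\frac{2(\nu+1)z^2}{z^2+|\omega|^2}.$$
By Lemma A.6, the traces per site of $K^{-1}$ and $K^{-1}H$ on this block converge, as $N\to\infty$, to numbers
$$b_1\le C_1z^{-2\nu},\qquad G_1\le Cz^2\ln(1/z).$$

On the simplex, $K$ and $H$ act on vectors with zero sum as the scalars
$$\lambda:=1-M_\nu(z'),\qquad \lambda G_2:=2\nu\{1-M_{\nu+1}(z')\}.$$
The constant vector contributes $O(1)$ to each trace as $N\to\infty$. Choose $z'$ so that $1/\lambda=4C_1z^{-2\nu}$.

By (2.1), $\lambda G_2\asymp z'^2$. Also $\lambda\asymp z'^{2\nu}$ if $\nu<1$, and $\lambda\asymp z'^2\ln(1/z')$ if $\nu=1$. Hence $G_2\asymp z^{2-2\nu}$ or $G_2\asymp1/\ln(1/z)$, respectively. In either case we can fix $z$ so small that $G_1<G_2/4$.

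Discard the nonnegative contribution of the grid to $\operatorname{tr}(K^{-2}H)$. Since $b_1\le1/(4\lambda)$, (5.6) yields
$$\liminf_{N\to\infty}W'(1)\ge\frac{G_2/(4\lambda)}{\frac34b_1+1/(4\lambda)}-\frac34G_1-\frac14G_2\ge\frac14G_2-G_1>0.$$
Fix a large $N$, and choose $\alpha_-<1$ with $W(\alpha_-)>W(1)$. The minimum of $W$ on $[\alpha_-,1]$ is below both endpoint values. For sufficiently small $\phi_-$ and large $\phi_+$, the rectangle $\mathcal B=[\phi_-,\phi_+]\times[\alpha_-,1]$ therefore satisfies
$$n_0<\min_{\mathcal B}Q<\min_{\partial\mathcal B}Q.$$

Finally, take $\phi_0=1$ and let $\alpha_0\to\infty$. The true cluster matrices tend to the identity and $Q(\eta_0)\to n_0$, so (5.3) holds for large $\alpha_0$. Rescaling space and the field gives any prescribed $(\phi_0,\alpha_0)$. The clusters fit in every dimension $d\ge N^2/3$. ∎

### Proof of Proposition 3.2

By (2.1), the symbol of $R_n(\eta)$ is
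$$f_\eta(\omega)=\int_0^\infty\prod_{i=1}^d\vartheta_t(\omega_i)\,g_\eta(t)\,dt,\qquad \vartheta_t(\omega)=\sum_{j\in\mathbb Z}q^{j^2}\cos(j\omega),\qquad q=e^{-1/(4t)}.$$
Jacobi's product $\vartheta_t(\omega)=\prod_{j\ge1}(1-q^{2j})(1+2q^{2j-1}\cos\omega+q^{4j-2})$ gives
$$\partial_\omega\ln\vartheta_t(\omega)=-\sum_{j\ge1}\frac{2\sin\omega}{q^{2j-1}+q^{1-2j}+2\cos\omega}.$$
On $(0,\pi)$ this is negative and strictly decreasing in $t$. Hence $f_\eta$ decreases in each coordinate on $[0,\pi]^d$. In addition, the probability measure $\pi_\omega(dt)\propto\prod_i\vartheta_t(\omega_i)g_\eta(t)\,dt$ decreases strictly, in likelihood ratio order, as any coordinate increases.

Suppose that $\sigma=\operatorname{sgn}(\alpha_0-\alpha)\ne0$, and put
$$\psi=\partial_\alpha\ln f_\eta=\frac{2\nu}\alpha-2\alpha\int t\,d\pi_\omega,\qquad u=\frac{f_{\eta_0}}{f_\eta}=\int\frac{g_{\eta_0}}{g_\eta}\,d\pi_\omega.$$
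Both $\psi$ and $\sigma u$ are strictly increasing in each coordinate.

Let $\mathsf E$ denote the average over $[0,\pi]^d$. Harris's inequality [5] states that increasing functions of independent variables have nonnegative covariance. Conditioning on one coordinate shows that the covariance is positive for strictly increasing functions. Since $\mathsf Ef_\eta=\phi$, $\mathsf E(f_\eta\psi)=0$ and $\mathsf E(f_\eta u)=\phi_0$, we obtain
$$\sigma\operatorname{cov}(u,\psi)>0,\qquad \mathsf E\psi\ge0,\qquad \sigma(\phi\,\mathsf Eu-\phi_0)\ge0.$$

By Lemma A.6, $\bar\ell_n$ converges in $C^2$, up to an additive constant, to $\bar\ell=-\frac12\mathsf E(\ln f_\eta+u)$. Its derivatives satisfy
$$2\phi\,\partial_\phi\bar\ell=\mathsf Eu-1,\qquad 2\partial_\alpha\bar\ell=\operatorname{cov}(u,\psi)+(\mathsf Eu-1)\,\mathsf E\psi.$$
If $\sigma(\mathsf Eu-1)\ge0$, then $(\alpha_0-\alpha)\partial_\alpha\bar\ell>0$. Otherwise $\sigma(\phi_0-\phi)<0$ and $\sigma\partial_\phi\bar\ell<0$, so $(\phi_0-\phi)\partial_\phi\bar\ell>0$. The latter inequality also holds when $\alpha=\alpha_0$ and $\phi\ne\phi_0$.

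Thus the gap is positive at every $\eta\ne\eta_0$. At $\eta_0$ the gradient vanishes, and $\partial_v^2\bar\ell=-\frac12\mathsf E(v_\phi/\phi+v_\alpha\psi)^2<0$ for $v\ne0$. Lemma A.4 and (5.2) complete the proof. ∎

### Proof of Corollary 3.1

The function $-\Phi_\mu$ is positive away from $\eta_0$ by Proposition 3.1(a). Claim 1 in the proof of Theorem 3.1 and compactness therefore give $-\Phi_{\mu_n}(\eta)\ge c|\eta-\eta_0|^2$.

By Lemma A.2, the eigenvalues $\lambda_i$ of $R_n(\eta)^{-1}R_n(\eta_0)$ lie in a fixed compact subset of $(0,\infty)$. Hence
$$\bar\ell_n(\eta_0)-\bar\ell_n(\eta)=\frac1{2n}\sum_i(\lambda_i-1-\ln\lambda_i)\ge\frac cn\|R_n(\eta)-R_n(\eta_0)\|_{\ell_2}^2\ge c|\eta-\eta_0|^2.$$
Likewise, at $\eta_0$ we have $\nabla\bar\ell_n=0$ and
$$-\partial_v^2\bar\ell_n=\frac1{2n}\|R_n^{-1/2}(\partial_vR_n)R_n^{-1/2}\|_{\ell_2}^2\ge c|v|^2.$$
By (5.2), every global maximizer of $\ell_n$ lies in the ball of Lemma A.4(a). It is therefore unique and attracts gradient ascent from that ball. By Theorem 3.1, $\lceil C/\zeta\rceil$ steps on $F_n$ end in the ball. ∎

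### Proof of Theorem 3.4

We first construct a weighted set of lags for which $\eta_*=(1,I_2)$ is a false solution. For small $\sigma>0$, take
$$\phi_0=\tfrac54,\qquad A_0=\operatorname{diag}(4,\sigma^{-2}),\qquad (x_0,x_1,x_2,x_3)=(0,\sigma,\tfrac13,\tfrac23).$$
Define
$$u_j^\pm=(\sqrt{1-x_j},\pm\sqrt{x_j}),\qquad c_j=-\prod_{l\ne j}(x_j-x_l)^{-1}.$$
The $c_j$ have signs $+,-,+,-$. Up to sign they are the weights of a third divided difference, so they annihilate quadratic polynomials.

For symmetric $B$, put $\beta_j^\pm=(u_j^\pm)^\top Bu_j^\pm$, and let $\operatorname{Av}$ denote the average over the two signs. Both $\operatorname{Av}\beta_j$ and $\operatorname{Av}\beta_j^2$ are polynomials in $x_j$ of degree at most two. Therefore
$$\sum_jc_j\operatorname{Av}\beta_j=\sum_jc_j\operatorname{Av}\beta_j^2=0.\tag{5.7}$$

Let $\varepsilon_j=1/8$ for even $j$ and $\varepsilon_j=-1/2$ for odd $j$. Set
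$$\gamma_j=\sqrt{4(1-x_j)+x_j/\sigma^2}-1,\qquad r_j=\frac1{\gamma_j}\ln\frac{\phi_0}{1+\varepsilon_j},\qquad h_j^\pm=r_ju_j^\pm.$$
These choices give $R(h_j^\pm,\eta_0)-R(h_j^\pm,\eta_*)=\varepsilon_je^{-r_j}$. Define the weights
$$w_j=\frac{\lambda c_je^{2r_j}}{\varepsilon_jr_j},\qquad \lambda=-\Big(4\sum_jc_j/r_j\Big)^{-1}.$$
As $\sigma\to0$, we have $-c_1/r_1\asymp\sigma^{-3/2}$, while the other $c_j/r_j$ are $O(\sigma^{-1})$. Hence $\lambda>0$, $w_1\to1/2$, and the other weights tend to zero. Fix $\sigma$ so that all $w_j>0$ and $\sum_jw_j<1$.

**Claim.** *The point $\eta_*$ is a nondegenerate local minimum of*
$$\mathcal L(\eta)=\tfrac12(\phi-\phi_0)^2+\tfrac12\sum_jw_j\operatorname{Av}\{R(h_j^\pm,\eta)-R(h_j^\pm,\eta_0)\}^2.$$

Along $\eta_*+t(b,B)$, the covariance at a lag of length $r$ is $(1+tb)e^{-r\sqrt{1+t\beta}}$. Its first two derivatives at $t=0$ are
$$e^{-r}(b-r\beta/2),\qquad e^{-r}(-br\beta+r\beta^2/4+r^2\beta^2/4).$$
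By the definition of $\lambda$ and (5.7),
$$\mathcal L'=-b\Big(\frac14+\lambda\sum_j\frac{c_j}{r_j}\Big)+\frac\lambda2\sum_jc_j\operatorname{Av}\beta_j=0.$$
In $\mathcal L''$, the terms $-br\beta+r\beta^2/4$ also cancel by (5.7). With $y_j^\pm=r_j\beta_j^\pm/2$ and $\tilde w_j=w_je^{-2r_j}$, this leaves
$$\mathcal L''=b^2+\sum_j\tilde w_j\operatorname{Av}\{(b-y_j)^2-\varepsilon_jy_j^2\}\ge\Big(1-\sum_j\tilde w_j\Big)b^2+\frac38\sum_j\tilde w_j\operatorname{Av}y_j^2.$$
Here we used $b^2+(b-y)^2\ge y^2/2$. The right side is positive unless $(b,B)=0$, which proves the claim.

It remains to realize the weights on a perturbed lattice. Start from a square lattice of spacing $\Lambda$, and group its sites into horizontally adjacent couples, omitting one column if necessary. For each $j$ and each sign, select a fraction $w_j/2+o(1)$ of the couples, with all selections disjoint. Move the left and right sites of each selected couple to its midpoint minus and plus $h_j^\pm/2$.

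Every $h_j^\pm$ has a positive first coordinate. For large $\Lambda$, each coordinate therefore moves by at most $\delta\Lambda$ for some $\delta<1/2$. All distances other than those within selected couples are at least $\Lambda/2$. By Lemma A.2,
$$\bar F_n-\bar F_n(\eta_0)=-\mathcal L+O(e^{-c\Lambda})+o(1)$$
in $C^2$ on a small closed ball about $\eta_*$. Fix a large $\Lambda$. Then (5.2) and Lemma A.4(a) give a strict local maximum of $F_n$ near $\eta_*$, with the stated probability.

Dividing all coordinates by $\Lambda$ gives unit spacing and replaces $A$ by $\Lambda^2A$. Let $\Omega$ be the product of a compact interval and a compact convex set of positive definite matrices, with both parameters in its interior. Condition (A1) of [8], compactness and connectedness, is clear. Condition (A2), that correlations near each site change by at least $c\|A-A'\|_{\ell_2}$ between $A$ and $A'$, follows from Remark 3.1 and the mean value theorem. The decay condition (A3) follows from Lemma A.2. ∎

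### Proof of Theorem 3.5

Put $k(q)=M_\nu(\sqrt q)$. By (2.1), $k'<0$ and $|k'|$ is decreasing.

(a) Let $\bar f(A)=\bar F_n(\phi_0,A)$. For a lag $h=s_i-s_j$, write $q=h^\top Ah$ and $q_0=h^\top A_0h$. Then
$$\partial_{A_0-A}\bar f(A)=\frac{\phi_0^2}n\sum_{i\ne j}\{k(q_0)-k(q)\}\,k'(q)\,(q_0-q).$$
Each summand is at least $k'(\max(q,q_0))^2(q_0-q)^2$. By (3.2), the derivative is therefore at least $c\|A-A_0\|_{\ell_2}^2$. The same condition gives $\partial_B^2\bar f(A_0)\le-c\|B\|_{\ell_2}^2$.

Lemma A.3 bounds $|\hat\phi-\phi_0|$ by $C\sqrt{x/n}$. The function $F_n$ is quadratic in $\phi$, and its coefficients have $C^2$ norm at most $C(1+\hat\phi)$ by Lemma A.2. Hence (5.2) holds for $F_n(\hat\phi,\cdot)-\bar f$. Apply Lemma A.4 within the affine hull of $\Theta$.

(b) If $|\chi(h)|\le Ce^{-c|h|}$, then $n^{-1}\sum_{i\ne j}\chi(s_i-s_j)$ has mean $\varrho\int\chi+o(1)$ and variance $O(1/n)$, uniformly in $\chi$. Apply this to the $\eta$-derivatives of the squared residual, and use the Sobolev inequality from Lemma A.3. It follows that $\bar F_n-\bar F_n(\eta_0)$ converges in $C^2$, in probability, to
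$$\bar f(\eta)=-\frac12(\phi+\tau-\phi_0-\tau_0)^2-\frac\varrho2\int_{\mathbb R^d}\{R(h,\eta)-R(h,\eta_0)\}^2\,dh.$$
By a binomial tail bound, (D1) holds with $M=\ln n$ with probability tending to one. Lemma A.3, with $b=O(\ln^2n)$, then gives $\|F_n-\bar F_n\|_{C^2}\to0$ in probability.

Let $\eta$ be critical for $\bar f$. After a linear change of coordinates, which only changes $\varrho$, we may assume that $A=I_d$ and $A_0=\operatorname{diag}(a_i)$. Let $B=e_ie_i^\top-e_je_j^\top$, and let $h'$ be $h$ with coordinates $i$ and $j$ exchanged. By symmetry,
$$0=\partial_B\bar f=\frac{\varrho\phi}2\int k'(|h|^2)(h_i^2-h_j^2)\{R(h,\eta_0)-R(h',\eta_0)\}\,dh.$$
The integrand has the sign of $a_i-a_j$ almost everywhere, so $A_0$ is a multiple of $I_d$. Both covariances are now isotropic. Proposition 3.1(b) supplies a direction of strict increase unless $\eta=\eta_0$.

At $\eta_0$, choose coordinates with $A_0=I_d$. Every derivative of $R$ is a radial derivative plus $\phi_0k'(|h|^2)h^\top Bh$ with $\operatorname{tr}B=0$. The two parts are orthogonal in $L^2$. Together with Proposition 3.1(a), this shows that $\nabla^2\bar f(\eta_0)$ is negative definite. We conclude as in the last paragraph of the proof of Theorem 3.2. ∎

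## Appendix: Auxiliary results

The first lemma is Descartes' rule of signs for Laplace transforms; see [6] and [14, Part V].

**Lemma A.1.** Let $w$ be continuous and integrable on $(0,\infty)$, with finitely many zeros and $S$ sign changes. Then $\mathcal Tw$ has at most $S$ zeros in $[0,\infty)$, where positive zeros are counted with multiplicity and the origin once. Its sign for large $r$ is the sign of $w$ for large $t$.

*Proof.* Let $f(x)=\mathcal Tw(\sqrt x)$. First count zeros in $(0,\infty)$, assuming only that the integral converges absolutely for $x>0$. The case $S=0$ is clear. If $w$ changes sign at $t_1$, then
$$\{e^{x/(4t_1)}f(x)\}'=e^{x/(4t_1)}\int_0^\infty e^{-x/(4t)}\Big(\frac1{4t_1}-\frac1{4t}\Big)w(t)\,dt.$$
The new integrand has $S-1$ sign changes, so Rolle's theorem completes the induction. For integrable $w$, $f$ is continuous at zero, and the first application of Rolle's theorem may include that endpoint.

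If $w>0$ on $(T,\infty)$, the integral over $(0,T)$ is $O(e^{-x/(4T)})$, whereas that over $(2T,3T)$ is at least $ce^{-x/(8T)}$. This gives the sign at infinity. ∎

**Lemma A.2.** For each model of Section 3 and each multi-index $\beta$, we have $|\partial_\eta^\beta R(h,\eta)|\le C_\beta e^{-c|h|}$ on compact parameter sets. Under (D1), $\|\partial_\eta^\beta R_n(\eta)\|_{2\to2}\le C_\beta M$. If the distances between sites are bounded below, then $R_n(\eta)\succeq cI_n$.

*Proof.* It suffices to consider
$$R(h,\eta)=\frac{\phi}{\Gamma(\nu)}\int_0^\infty e^{-h^\top Ah/(4t)-t}\,t^{\nu-1}\,dt.$$
Differentiation produces powers of $\ln t$ and factors bounded by powers of $|h|^2/t$. Against $t^{\nu-1}$ and half of the exponent, these have a bounded integral. The other half of the exponent contributes at most $e^{-c|h|}$. Summing along rows gives the operator bound.

For the lower bound, take a smooth positive definite function $\chi$ with $\chi(0)=1$, supported in a ball of radius smaller than the minimum spacing. Its matrix on $\mathcal D_n$ is $I_n$. Its Fourier transform decays rapidly, so it is at most a constant times the Matérn spectral density, uniformly in $\eta$. Hence $I_n\preceq CR_n(\eta)$. ∎

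**Lemma A.3.** Let $\Omega\subset\mathbb R^p$ be compact and convex with nonempty interior. Let $U(\eta)$ be smooth symmetric $n\times n$ matrices whose partial derivatives of order at most $p+3$ have operator norm at most $b$. Put $X(\eta)=n^{-1}\{Z^\top U(\eta)Z-\operatorname{tr}U(\eta)\}$, where $Z$ is standard Gaussian. Then, for $1\le x\le n$,
$$\Pr\big(\|X\|_{C^2}>C_\Omega\,b\sqrt{x/n}\big)\le e^{-x}.$$

*Proof.* In moment form, the Hanson–Wright inequality [15] states that
$$\|Z^\top UZ-\operatorname{tr}U\|_{L^x}\le C\big(\sqrt x\,\|U\|_{\ell_2}+x\|U\|_{2\to2}\big).$$
Sobolev's inequality gives $\|X\|_{C^2}\le C_\Omega\sum_{|\beta|\le p+3}\int_\Omega|\partial^\beta X|$. By Minkowski's inequality, the $L^x$ norm of $\|X\|_{C^2}$ is at most $C_\Omega b\sqrt{x/n}$. Markov's inequality finishes the proof. ∎

To obtain (5.2), take $U=R_n(\eta_0)^{1/2}R_n(\eta)^{\pm1}R_n(\eta_0)^{1/2}$.

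**Lemma A.4.** Let $\Omega$ be as in Lemma A.3 and let $\eta_*\in\Omega$. Suppose that $\|\bar f\|_{C^3}\le L$, $\nabla\bar f(\eta_*)=0$ and $\nabla^2\bar f(\eta_*)\preceq-\lambda I$. There are positive $\rho,c,C$, depending only on $\Omega,L,\lambda$, such that the following hold whenever $\xi:=\|f-\bar f\|_{C^2}\le c$.

(a) The set $\Omega_\rho=\{\eta\in\Omega:|\eta-\eta_*|\le\rho\}$ contains exactly one stationary point $\hat\eta$ of $f$. It is the strict maximizer of $f$ on $\Omega_\rho$, and $|\hat\eta-\eta_*|\le C\xi$. Gradient ascent from $\Omega_\rho$ with step $\zeta\le c$ satisfies $|\eta^{(j)}-\hat\eta|\le Ce^{-c\zeta j}$.

(b) Suppose also that $\operatorname{gap}(\bar f,\cdot)\ge\gamma>0$ outside $\Omega_\rho$, and allow $c,C$ to depend on $\gamma$. Then $\hat\eta$ is the only stationary point in $\Omega$, and the convergence bound holds from every starting point.

*Proof.* Choose $\rho$ and $c$ so that $\|f\|_{C^2}\le2L$ and $\nabla^2f\preceq-\lambda I/2$ on $\Omega_{3\rho}$. The maximizer $\hat\eta$ on $\Omega_\rho$ satisfies
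$$\tfrac\lambda2|\hat\eta-\eta_*|^2\le\langle\nabla f(\eta_*)-\nabla f(\hat\eta),\hat\eta-\eta_*\rangle\le\xi|\hat\eta-\eta_*|.$$
For small $\xi$ it is at distance less than $\rho$ from $\eta_*$, so it is stationary in $\Omega$. Strong concavity gives uniqueness in $\Omega_\rho$. For $\zeta\le1/(2L)$, the gradient step fixes $\hat\eta$ and contracts by the factor $1-\zeta\lambda/2$ on $\{\eta\in\Omega:|\eta-\hat\eta|\le2\rho\}$. This set contains $\Omega_\rho$, which proves (a).

For (b), small $\xi$ ensures that $\operatorname{gap}(f,\cdot)\ge\gamma/2$ outside $\Omega_\rho$. If a gradient step moves $\eta$ by $\Delta$, the variational inequality for the projection gives
$$\operatorname{gap}(f,\eta)\le|\Delta|\Big(\frac{\operatorname{diam}\Omega}\zeta+2L\Big),\qquad f(\eta+\Delta)\ge f(\eta)+\frac{|\Delta|^2}{2\zeta}.$$
Each step taken outside $\Omega_\rho$ therefore increases $f$ by at least $c\zeta$. The iteration enters $\Omega_\rho$ within $C/\zeta$ steps, and (a) applies. ∎

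**Lemma A.5.** Fix $k$ and let $T=[M_\nu(z|i-j|)]_{i,j=0}^{k-1}$. As $z\to0$, uniformly for $\nu$ in compact subsets of $(0,\infty)$,
$$\ln\det T=2\sum_{j<k}\min(j,\nu)\ln z+O(\ln\ln z^{-1}),\qquad \ln\operatorname{tr}T^{-1}=-2\min(k-1,\nu)\ln z+O(\ln\ln z^{-1}).$$

*Proof.* For $v\in\mathbb R^k$, write $\sum_jv_je^{\mathrm ij\omega}=\sum_jb_j(e^{\mathrm i\omega}-1)^j$. The map $v\mapsto b$ is fixed and has determinant one. The one-dimensional Matérn spectral density gives
$$v^\top Tv=c_\nu z^{2\nu}\int_{\mathbb R}\Big|\sum_jb_j(e^{\mathrm i\omega}-1)^j\Big|^2(z^2+\omega^2)^{-\nu-1/2}\,d\omega.$$
Put $E(b)=\sum_jb_j^2z^{2\min(j,\nu)}$. Split the integral at $|\omega|=z$ and $|\omega|=1$, and use $|e^{\mathrm i\omega}-1|\le\min(|\omega|,2)$. This yields $v^\top Tv\le C\ln(1/z)E(b)$.

Restricting the integral to $|\omega|\le\pi$ gives $v^\top Tv\ge cz^{2\nu}|b|^2$. Restricting it to $\omega=zu$ with $|u|\le1$ gives $v^\top Tv\ge c\sum_jb_j^2z^{2j}$, because the functions $\{(e^{\mathrm izu}-1)/z\}^j$ converge uniformly to the linearly independent functions $(\mathrm iu)^j$. Together these give $v^\top Tv\ge cE(b)$. Both assertions follow. ∎

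The last lemma is a standard limit theorem of Szegő type; compare [9].

**Lemma A.6.** Let $T_n(f)$ be the Toeplitz matrix on $\{1,\dots,N\}^d$ with continuous symbol $f$, where $n=N^d$. For fixed signs $\sigma_i\in\{-1,1\}$, with $f_i>0$ whenever $\sigma_i=-1$,
$$\frac1n\operatorname{tr}\prod_iT_n(f_i)^{\sigma_i}\longrightarrow(2\pi)^{-d}\int_{[-\pi,\pi]^d}\prod_if_i^{\sigma_i}.$$
The convergence is uniform over compact sets of such symbols in the supremum norm.

*Proof.* For trigonometric polynomials, $T_n(f)T_n(g)-T_n(fg)$ has bounded operator norm and $O(N^{d-1})$ nonzero rows. Its Frobenius norm is thus $o(\sqrt n)$. This extends to continuous symbols because $\|T_n(f)\|_{2\to2}\le\|f\|_\infty$.

Taking $g=1/f$ and using $T_n(f)\succeq(\min f)I_n$ gives $\|T_n(f)^{-1}-T_n(1/f)\|_{\ell_2}=o(\sqrt n)$. The limit follows by combining the factors one at a time. Uniformity follows from equicontinuity in the symbols. ∎

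## References

[1] M. Anitescu, J. Chen, M. L. Stein. An inversion-free estimating equations approach for Gaussian process models. *J. Comput. Graph. Statist.* 26 (2017).

[2] F. Bachoc. Asymptotic analysis of the role of spatial sampling for covariance parameter estimation of Gaussian processes. *J. Multivariate Anal.* 125 (2014).

[3] D. Braess. *Nonlinear Approximation Theory.* Springer, 1986.

[4] C. R. Dietrich. Modality of the restricted likelihood for spatial Gaussian random fields. *Biometrika* 78 (1991).

[5] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56 (1960).

[6] S. Karlin. *Total Positivity.* Stanford University Press, 1968.

[7] H. Keshavarz, X. Nguyen, C. Scott. Local inversion-free estimation of spatial Gaussian processes. *Electron. J. Stat.* 13 (2019). arXiv:1811.12602.

[8] H. Keshavarz, C. Scott, X. Nguyen. On the consistency of inversion-free parameter estimation for Gaussian random fields. *J. Multivariate Anal.* 150 (2016). Numbering follows arXiv:1601.03822.

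[9] U. Grenander, G. Szegő. *Toeplitz Forms and Their Applications.* University of California Press, 1958.

[10] B. G. Lindsay, K. Roeder. Uniqueness of estimation and identifiability in mixture models. *Canad. J. Statist.* 21 (1993).

[11] K. V. Mardia, R. J. Marshall. Maximum likelihood estimation of models for residual covariance in spatial regression. *Biometrika* 71 (1984).

[12] K. V. Mardia, A. J. Watkins. On multimodality of the likelihood in the spatial linear model. *Biometrika* 76 (1989).

[13] S. Mei, Y. Bai, A. Montanari. The landscape of empirical risk for nonconvex losses. *Ann. Statist.* 46 (2018).

[14] G. Pólya, G. Szegő. *Problems and Theorems in Analysis II.* Springer, 1976.

[15] M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18 (2013).

[16] M. Siriwardana, H. Song, L. Bao, S. Berg. Mixture-based nonparametric estimation of spatial covariance functions with applications to HIV key population size estimation across Sub-Saharan Africa. arXiv:2609.10646 (2026).

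[17] M. L. Stein. *Interpolation of Spatial Data: Some Theory for Kriging.* Springer, 1999.

[18] J. J. Warnes, B. D. Ripley. Problems with likelihood estimation of covariance functions of spatial Gaussian processes. *Biometrika* 74 (1987).
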